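# For Prime $p$, $\mathrm{AC}^0[p]$ Has No Complete Problem under Non-Adaptive $\mathrm{AC}^0$ Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several fragments of the propositional implication problem are complete for $\mathrm{AC}^0[2]$ under constant-depth Turing reductions. Beyersdorff, Meier, Thomas, and Vollmer pointed out that no problem was known to be complete for this class under $\mathrm{AC}^0$ many-one reductions. We show that none exists. For every prime $p$, the class $\mathrm{AC}^0[p]$ has no complete problem even under non-uniform $\mathrm{AC}^0$ truth-table reductions. For any fixed $\varepsilon>0$, this remains true if up to $n^{1-\varepsilon}$ oracle answers may be used to compute further queries. In particular, constant-depth polynomial-size circuits lose power if their $\mathrm{MOD}_p$ gates may not be nested. The proof uses a $p$-adic notion of degree that keeps the cost of the oracle apart from the cost of the reduction.

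## 1. Introduction

A complete problem lets us study a complexity class through a single one of its members. For classes inside P this requires weak reductions. The two usual choices are the constant-depth Turing reductions of Chandra, Stockmeyer, and Vishkin [7] and $\mathrm{AC}^0$ many-one reductions. Classes such as $\mathrm{NC}^1$, $\oplus\mathrm{L}$, and P have complete problems under both.

For $\mathrm{AC}^0[2]$ the situation has been less clear. Parity is complete under Turing reductions by the definition of the class. In their classification of propositional implication along Post's lattice, Beyersdorff, Meier, Thomas, and Vollmer [5] found further such problems, among them implication between two linear formulae. They obtained many-one completeness for their coNP and $\oplus\mathrm{L}$ cases, but not for $\mathrm{AC}^0[2]$. They left open whether this class has any many-one complete problem.

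A reduction can hide work before it calls the oracle and after it. The work done before can be removed by a random restriction, if each input bit is encoded as the parity of a block. This idea underlies the gap theorem of Agrawal, Allender, and Rudich [1], and it was used earlier by Razborov and Wigderson [14]. Together with the polynomial method of Razborov [13] and Smolensky [16, 17], it suffices against a single query.

The work done after polynomially many queries is much harder to control. Every language in $\mathrm{AC}^0[2]$ is approximated by polynomials of some degree $\log^r n$. The depth of a reduction may be chosen much larger than $r$, and then the usual degree bound for the reduction is too weak to give a contradiction. The same obstacle prevents a direct use of the recent exponential correlation bounds of Chattopadhyay, Hatami, Lee, Lovett, Tal, and Viola [8] for the parity of majorities. Even queries that are plain parities of input bits lead to the class $\mathrm{AC}^0\circ\oplus$, a long-studied frontier for lower bounds [9, 15].

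We prove that for every prime $p$ and every $A\in\mathrm{AC}^0[p]$, some language in $\mathrm{AC}^0[p]$ has no $\mathrm{AC}^0$ truth-table reduction to $A$. More strongly, every constant-depth polynomial-size reduction of this language to $A$ must feed the answers of $n^{1-o(1)}$ oracle gates into other oracle gates. The hard language is the function of [8], taken modulo $p$ and with block-encoded inputs.

The main tool is a $p$-adic degree with a parameter $\sigma$. The oracle determines $\sigma$. The circuit above the oracle gates increases the degree by a polylogarithmic factor but leaves $\sigma$ unchanged. We bound this degree from below through the Smith normal form of a multiplication operator. The same method classifies the connectives $h$ for which the parity of many copies of $h$ has small constant-depth circuits over $\mathbb F_2$-polynomials of a given fixed degree.

## 2. Preliminaries

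Throughout, $p$ is a fixed prime and logarithms are binary. Circuits are built from variables, constants, $\neg$, and unbounded fan-in $\wedge$ and $\vee$. The *size* of a circuit is its number of nodes plus its number of wires. A $\mathrm{MOD}_p$ gate outputs 1 iff the number of ones among its inputs is not divisible by $p$. The class $\mathrm{AC}^0[p]$ consists of the languages decided by logtime-uniform circuits of constant depth and polynomial size that may also use $\mathrm{MOD}_p$ gates. We say so explicitly when we mean its non-uniform version.

An *$A$-circuit* may contain oracle gates, which output 1 iff their input string belongs to $A$. An oracle gate is *inner* if a directed path leads from it to another oracle gate. We write $L\le_{\mathrm{cd}}A$ if $L$ has $A$-circuits of constant depth and polynomial size. We write $L\le_{\mathrm{tt}}A$ if it has such circuits without inner oracle gates. An $\mathrm{AC}^0$ many-one reduction, written $L\le_{\mathrm m}A$, gives $L\le_{\mathrm{tt}}A$, using one oracle gate for each possible query length. Our lower bounds allow all reductions to be non-uniform.

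A *probabilistic polynomial* for a Boolean function $f$ with degree $D$ and error $\delta$ is a distribution on polynomials $P$ of degree at most $D$ such that $\Pr[P(x)\ne f(x)]\le\delta$ for every Boolean input $x$.

**Fact 1** ([13, 16]). *For every $A$ in non-uniform $\mathrm{AC}^0[p]$ there is an integer $e\ge1$ such that, for all $s\ge2$, every oracle gate for $A$ of fan-in at most $s$ has a probabilistic polynomial over $\mathbb F_p$ with degree $O(\log^e s)$ and error $1/(10s)$.*

**Fact 2** ([4, 18]). *For fixed $d$, every $\{\wedge,\vee,\neg\}$-circuit of depth $d$ and size $s\ge2$ has a probabilistic polynomial over $\mathbb Z$ with degree $O(\log^{2d}s)$ and error $1/10$.*

The integer coefficients in Fact 2 matter to us. They arise because each disjunction is replaced by $1-\prod_j(1-\sum_{i\in S_j}y_i)$, for $O(\log^2s)$ random sets $S_j$.

A restriction drawn from $R_\theta$ leaves each variable free with probability $\theta$ and otherwise sets it to a uniform bit, independently. A *$(t,\ell)$-tree* for a family of functions is a decision tree of depth at most $t$ such that, at each leaf, every restricted function of the family has a decision tree of depth at most $\ell$. Having such a tree is preserved under further restrictions. We use Håstad's multi-switching lemma.

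**Fact 3** ([12, Lemma 3.8]). *Consider $N$ formulae, each a $k$-DNF or a $k$-CNF, and let $2^\ell\ge2N$. After a restriction from $R_\theta$, they fail to have a $(t,\ell)$-tree with probability at most $N(24\theta k)^t$.*

## 3. A $p$-adic Degree

Polynomials modulo prime powers have been used to approximate Boolean functions before, see e.g. [6]. We work with all powers of $p$ at once, and we allow a monomial to be long if its coefficient is highly divisible.

Fix an integer $\sigma\ge1$. Let $\zeta$ be a primitive $p$th root of unity, choose $\tau$ with
$$\tau^\sigma=\zeta-1,$$
and put $\mathbb K=\mathbb Q_p(\tau)$. If $\Phi_p$ denotes the cyclotomic polynomial, then $\tau$ is a root of the Eisenstein polynomial $\Phi_p(X^\sigma+1)$. Hence $\mathbb K$ has an integer-valued valuation $v$ with $v(\tau)=1$. The ring $\mathcal O=\{c: v(c)\ge0\}$ is a principal ideal domain, and $\mathcal O/\tau\mathcal O=\mathbb F_p$. A matrix is *integral* if its entries lie in $\mathcal O$.

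Every $f\colon\{0,1\}^n\to\mathbb K$ has a unique expansion $f=\sum_Tc_Tx_T$, where $x_T=\prod_{i\in T}x_i$. Its *$p$-adic degree* is
$$w(f)=\max_T\,\bigl(|T|-v(c_T)\bigr),\qquad w(0)=-\infty .$$
We call $f$ *$(D,\delta)$-approximable* if there is a distribution on functions $g$ with $w(g)\le D$ such that $\Pr[g(x)\ne f(x)]\le\delta$ for every $x$.

**Lemma 1.**

(a) *We have $w(f+g)\le\max(w(f),w(g))$ and $w(fg)\le w(f)+w(g)$. In particular, if $Q$ is a polynomial over $\mathcal O$ of degree $D$ and $w(g_i)\le E$ for all $i$, where $E\ge0$, then $w(Q(g_1,\dots,g_N))\le DE$.*

(b) *For every polynomial $P$ over $\mathbb F_p$ of degree at most $\sigma$ there is a function $\widehat P$ with $w(\widehat P)\le\sigma$ such that $\widehat P(x)=P(x)$ whenever $P(x)\in\{0,1\}$.*

*Proof.* Part (a) follows from $x_Tx_U=x_{T\cup U}$ and $v(c+c')\ge\min(v(c),v(c'))$.

For (b), write $P=\sum_{|T|\le\sigma}a_Tx_T$. On Boolean inputs,
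$$\zeta^{P}=\prod_{|T|\le\sigma}\bigl(1+(\zeta^{a_T}-1)x_T\bigr).$$
As $\zeta-1$ divides $\zeta^{a_T}-1$, each factor has $p$-adic degree at most 0. So $w(\zeta^P)\le0$, and we take $\widehat P=\tau^{-\sigma}(\zeta^P-1)$. ∎

The $p$-adic expansion of $\zeta^P$ is a classical device from divisibility theorems such as that of Ax [3].

For lower bounds we use the basis $\beta_T=\tau^{|T|}x_T$ of the space of all functions $\{0,1\}^n\to\mathbb K$. Let $M_f$ be the matrix of multiplication by $f$ in this basis. It has three properties.

1. If $w(g)\le D$, then $\tau^DM_g$ is integral. Indeed, $w(\tau^Dg\beta_T)\le0$, and the functions of $p$-adic degree at most 0 form the $\mathcal O$-span of the basis.
2. The rank of $M_f-M_g$ is the number of inputs on which $f$ and $g$ differ. This is because multiplication is diagonal in the basis of point indicators.
3. If $f$ and $g$ are defined on disjoint sets of variables, then the matrix of their product is $M_f\otimes M_g$.

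By the Smith normal form, every invertible matrix $M$ over $\mathbb K$ can be written as
$$M=U\operatorname{diag}(\tau^{-\lambda_1},\tau^{-\lambda_2},\dots)\,V,$$
where $U$, $V$, and their inverses are integral. We call the integers $\lambda_i$ the *exponents* of $M$. The next lemma shows in particular that their multiset depends only on $M$.

**Lemma 2.** *For every integer $D$, the number of exponents of $M$ greater than $D$ is the minimum rank of $M-M'$ over all $M'$ for which $\tau^DM'$ is integral.*

*Proof.* Multiplying by $U^{-1}$ and $V^{-1}$ preserves ranks and integrality, so assume that $M$ is diagonal. Let $J=\{i:\lambda_i>D\}$. Take the $J\times J$ submatrix of $M-M'$ and multiply row $i$ by $\tau^{\lambda_i}$. The result is congruent to the identity modulo $\tau$, so $M-M'$ has rank at least $|J|$. Equality holds if $M'$ is $M$ with the diagonal entries indexed by $J$ set to zero. ∎

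The normal form also shows that the exponents of $M^{-1}$ are the negatives of those of $M$. Likewise, the exponents of a tensor product are all sums of one exponent from each factor.

## 4. The Complexity of Reductions within $\mathrm{AC}^0[p]$

For an integer $r\ge1$ and input length $n$, put
$$k=2\lceil\log n\rceil^r+1,\qquad b=2^{\lceil\sqrt{\log n}\rceil},\qquad m=\lfloor n/(kb)\rfloor-(p-1).$$
Divide the first $(m+p-1)kb$ input bits into $m+p-1$ *groups*, each made of $k$ *blocks* of $b$ bits. The value of a block is $\mathrm{MOD}_p$ of its bits. The value of a group is the majority $\mathrm{Maj}_k$ of the values of its blocks.

> *Problem:* $L_r$
>
> *Instance:* A string $x\in\{0,1\}^n$.
>
> *Question:* Is the number of groups of value 1 nonzero modulo $p$?

The finitely many lengths with $m<1$ are ignored. Majority of polylogarithmically many bits is in uniform $\mathrm{AC}^0$, see [10], so $L_r\in\mathrm{AC}^0[p]$. Our main result is the following.

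**Theorem 3.** *Let $p$ be prime, let $A$ be in non-uniform $\mathrm{AC}^0[p]$, and let $c\ge1$ be an integer. There is an $r$ such that the following holds for every fixed $d$, every fixed $\varepsilon>0$, and all sufficiently large $n$. Every $A$-circuit of depth $d$ and size at most $2^{(\log n)^c}$ that decides $L_r$ on length $n$ has more than $n^{1-\varepsilon}$ inner oracle gates.*

The constant $c$ has to be fixed before the hard language is chosen. By Allender and Hertrampf [2], $\mathrm{AC}^0[2]$ has depth-four circuits of quasipolynomial size. Evaluating such circuits is therefore many-one complete if reductions may have arbitrary quasipolynomial size. Also, $L_r$ has $\mathrm{MOD}_p$-circuits with fewer than $n$ inner gates, so $n^{1-\varepsilon}$ cannot be replaced by $n$.

The proof rests on four lemmas. The first shows that post-processing by a constant-depth circuit does not require a larger $\sigma$.

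**Lemma 4.** *Fix $d$. Let $C$ be a $\{\wedge,\vee,\neg\}$-circuit of depth at most $d$ and size at most $s$, where $s\ge2$. Let the Boolean functions $f_1,\dots,f_N$ have probabilistic polynomials over $\mathbb F_p$ with degree $\sigma$ and error $1/(10s)$. Then for every integer $j\ge1$, the function $f=C(f_1,\dots,f_N)$ is $(O(j\sigma\log^{2d}s),\,2^{-j})$-approximable. The implied constant depends only on $d$.*

*Proof.* Independently draw polynomials $P_i$ for the $f_i$ and an integer polynomial $Q$ for $C$ as in Fact 2. Put $g=Q(\widehat P_1,\dots,\widehat P_N)$. By Lemma 1, $w(g)=O(\sigma\log^{2d}s)$. Since $N\le s$, we have $\Pr[g(x)\neq f(x)]\le1/5$ for every $x$.

Now substitute $8j+1$ independent copies of $g$ into the multilinear integer polynomial for majority. If more than half of the arguments of this polynomial are fixed to a bit $y$, the remaining multilinear polynomial equals $y$ on the Boolean cube, and hence identically. So the result is correct whenever most copies are correct, even if the others take non-Boolean values. The error is at most
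$$2^{8j+1}\,5^{-(4j+1)}\le(4/5)^{4j}\le2^{-j}.$$
The degree bound follows from Lemma 1(a). ∎

For $h\colon\{0,1\}^k\to\{0,1\}$, let $X_h$ be chosen uniformly from the $2^k$ exponents of $M_{\zeta^h}$, counted with multiplicity. Put $\alpha(h)=\Pr[X_h\ne0]$.

**Lemma 5.**

(a) *$X_h$ and $-X_h$ have the same distribution.*

(b) *If $h$ has degree greater than $\sigma$ over $\mathbb F_p$, then $\alpha(h)>0$.*

(c) *If $k$ is odd and $k\ge16\sigma^2$, then $\alpha(\mathrm{Maj}_k)\ge1/2$.*

*Proof.* Write $M=M_{\zeta^h}$. Since $h$ is Boolean, $\zeta^h=1+\tau^\sigma h$ and $M=I+\tau^\sigma M_h$.

(a) Checking the two values of $h$ gives $M^{-1}=(1+\zeta^{-1})I-\zeta^{-1}M$. Let $D\ge0$. The map $M'\mapsto(1+\zeta^{-1})I-\zeta^{-1}M'$ permutes the matrices $M'$ with $\tau^DM'$ integral, and it preserves ranks of differences. By Lemma 2, $M$ and $M^{-1}$ have equally many exponents greater than $D$. Thus $\Pr[X_h>D]=\Pr[X_h<-D]$ for all $D\ge0$.

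(b) In the integer expansion of $h$, some monomial of degree greater than $\sigma$ has a coefficient not divisible by $p$. Hence $w(\zeta^h)>0$, so the column of $M$ indexed by $\emptyset$ is not integral. Therefore $M$ has a positive exponent.

(c) Let $h=\mathrm{Maj}_k$ and $k=2\kappa+1$. Write $h\,x_T=\sum_Sa_{S,T}\,x_S$ with integers $a_{S,T}$. Consider the matrix $(a_{S,T})$ with rows $|S|>\kappa$ and columns $|T|\le\kappa-\sigma$.

We first show, by Smolensky's interpolation argument [17], that its columns are independent modulo $p$. A vector in its kernel is a multilinear polynomial $P$ over $\mathbb F_p$ of degree at most $\kappa-\sigma$ for which the function $hP$ has degree at most $\kappa$. A multilinear polynomial of degree at most $\kappa$ that vanishes on a Hamming ball of radius $\kappa$ is zero. Both $h^{-1}(0)$ and $h^{-1}(1)$ are such balls. Since $hP$ vanishes on the first, $hP=0$. Then $P$ vanishes on the second, so $P=0$.

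Now let $M'$ be any integral matrix. On the chosen rows and columns, $M-M'$ has entries
$$\tau^{\sigma+|T|-|S|}a_{S,T}-M'_{S,T}.$$
Multiply row $S$ by $\tau^{|S|-\sigma}$ and column $T$ by $\tau^{-|T|}$. As $|S|-|T|-\sigma\ge1$, the result is congruent to $(a_{S,T})$ modulo $\tau$. So it has full column rank. By Lemma 2 and the bound $\binom k\kappa\le2^k/\sqrt k$,
$$\Pr[X_h>0]\ \ge\ 2^{-k}\sum_{i\le\kappa-\sigma}\binom ki\ \ge\ \frac12-\frac{\sigma}{\sqrt k}\ \ge\ \frac14 .$$
Part (a) completes the proof. ∎

Exponents add over disjoint copies of $h$. The next lemma uses this to turn nonzero exponents into a large lower bound on the degree.

**Lemma 6.** *Let $\alpha=\alpha(h)>0$ and $H(z_1,\dots,z_m)=\zeta^{h(z_1)+\dots+h(z_m)}$. Let $D\ge0$ and $t\ge1$ be integers, and let $z$ be a uniformly random input.*

(a) *If $w(g)\le D$, then $\Pr[g(z)\ne H(z)]\ge\frac12-\frac{D+1}{\sqrt{\alpha m}}$.*

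(b) *If $w(g)\le tD$ and $m\ge t\lceil16(D+1)^2/\alpha\rceil$, then $\Pr[g(z)\ne H(z)]\ge4^{-t}$.*

*Proof.* The matrix $M_H$ is the $m$th tensor power of $M_{\zeta^h}$. A random exponent of it is therefore distributed as $Z=X_1+\dots+X_m$, where the $X_i$ are independent copies of $X_h$. By Lemma 2 and properties 1 and 2 of multiplication matrices, for every integer $E$,
$$w(g)\le E\quad\Longrightarrow\quad\Pr[g(z)\ne H(z)]\ge\Pr[Z>E].\tag{1}$$

Let $Y$ be the number of nonzero $X_i$. Conditioned on all the values $|X_i|$, the signs of the nonzero terms are independent and uniform by Lemma 5(a). By Erdős's form of the Littlewood–Offord lemma [11], $Z$ then takes any given value with probability at most
$$2^{-Y}\binom{Y}{\lfloor Y/2\rfloor}\le(Y+1)^{-1/2}.$$
Since $Y$ is binomial with parameters $m$ and $\alpha$, we have $\mathbb E[1/(Y+1)]\le1/(\alpha m)$. Jensen's inequality gives $\Pr[|Z|\le D]\le(2D+1)/\sqrt{\alpha m}$. By symmetry,
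$$\Pr[Z>D]\ge\frac12-\frac{D+1}{\sqrt{\alpha m}}.\tag{2}$$
Together with (1), this proves (a).

For (b), divide the $X_i$ into $t$ sets, each with at least $16(D+1)^2/\alpha$ members. By (2), the sum over each set exceeds $D$ with probability at least $1/4$. These events are independent, so $\Pr[Z>tD]\ge4^{-t}$. Now apply (1). ∎

The last lemma is the standard iteration of Fact 3. It handles the part of a reduction that computes the queries.

**Lemma 7.** *Let $C$ be a $\{\wedge,\vee,\neg\}$-circuit, possibly with many outputs, of depth at most $d$ and size at most $s$. Let $\ell=\lceil\log 2s\rceil$, let $\theta=(48\ell)^{-d}$, and let $u\ge1$ be an integer. After a restriction from $R_\theta$, the functions computed at the nodes of $C$ have a $(2^du,\ell)$-tree with probability at least $1-ds2^{-u}$.*

*Proof.* Apply $d$ independent restrictions from $R_{1/(48\ell)}$ in turn. We claim that after $i$ of them, the nodes of depth at most $i$ have a $((2^i-1)u,\ell)$-tree, except with probability $is2^{-u}$. This is clear for $i=0$.

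Suppose we have such a tree. At each leaf, every gate of depth $i+1$ is an $\ell$-DNF or an $\ell$-CNF. By Fact 3, the next restriction gives these gates a $(2^iu,\ell)$-tree, except with probability $s2^{-2^iu}$. There are at most $2^{(2^i-1)u}$ leaves, so the probability of a failure at some leaf is at most $s2^{-u}$. If there is no failure, restrict the old tree and attach the new trees to its remaining leaves. ∎

*Proof of Theorem 3.* Take $e$ from Fact 1 and put
$$\sigma=\lceil\log n\rceil^{c(e+1)+1},\qquad r=2c(e+1)+3 .$$
For large $n$ we have $k\ge16\sigma^2$. Neither choice depends on $d$ or $\varepsilon$.

Assume $\varepsilon<1$ and let $t=\lceil n^{1-\varepsilon}\rceil$. Suppose that $n$ is large and that an $A$-circuit $C$ of depth $d$ and size at most $2^{(\log n)^c}$ decides $L_r$ with inner oracle gates $G_1,\dots,G_q$, where $q\le t$. We derive an approximation of
$$H(z_1,\dots,z_m)=\zeta^{\mathrm{Maj}_k(z_1)+\dots+\mathrm{Maj}_k(z_m)}$$
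that contradicts Lemma 6.

**Removing the inner gates.** For $a\in\{0,1\}^q$, build a circuit $C_a$ as follows. Let every wire leaving $G_i$ start at the constant $a_i$ instead. Then take the conjunction of the old output with the $q$ tests "$G_i$ outputs $a_i$".

The circuit $C_a$ has no inner oracle gates. Its depth is at most $d+2$, and its size is at most $s=\lceil7\cdot2^{(\log n)^c}\rceil$. By induction along a topological order, on each input exactly one $a$ passes all tests, namely the vector of true answers. Hence
$$C=\sum_aC_a.$$
Call a node of $C_a$ *low* if the subcircuit computing it contains no oracle gate. All inputs of oracle gates in $C_a$ are low.

**Restricting the input.** Let $\ell=\lceil\log2s\rceil$ and $\theta=(48\ell)^{-(d+2)}$, and draw $\rho$ from $R_\theta$. Apply Lemma 7 with $u=2t$ to the low nodes of each $C_a$. Except with probability
$$2^t(d+2)s2^{-2t}=o(1),$$
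for every $a$ these nodes have a $(2^{d+3}t,\ell)$-tree under $\rho$. Moreover, $\theta b=\omega(\log n)$. By the Chernoff bound, with probability $1-o(1)$ every block keeps at least $p$ free variables. Fix a $\rho$ with both properties.

For $i=0,\dots,p-1$, extend $\rho$ to a restriction $\rho_i$ in two steps.

- In each block of the first $m$ groups, keep one variable free, the same one for all $i$. Set the others so that the number of fixed ones in the block is divisible by $p$. The block then has the value of its free variable.
- Fix the last $p-1$ groups completely, so that the number of them with value 1 is congruent to $-i$ modulo $p$.

Both steps are possible because each block has at least $p$ free variables. Under $\rho_i$, the circuit $C$ outputs 0 iff $\sum_{j\le m}\mathrm{Maj}_k(z_j)\equiv i\pmod p$, where $z_j$ lists the free variables of group $j$. Therefore
$$H=\sum_{i=0}^{p-1}\zeta^i\Bigl(1-\sum_aC_a|_{\rho_i}\Bigr).\tag{3}$$

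**Approximating the summands.** Fix $a$ and $i$, and consider a leaf $\lambda$ of the tree for the low nodes of $C_a|_{\rho_i}$. At this leaf, every low node is an $\mathbb F_p$-polynomial of degree at most $\ell$. By Fact 1, every oracle gate then has a probabilistic polynomial with error $1/(10s)$ and degree
$$O(\ell\log^es)=O\bigl((\log n)^{c(e+1)}\bigr),$$
which is at most $\sigma$ for large $n$.

The output of $C_a$ is computed from the oracle gates and the input variables by a $\{\wedge,\vee,\neg\}$-circuit. Lemma 4 with $j=4t$ gives a random approximation $g_\lambda$ to the output at this leaf. Its error is $2^{-4t}$, and $w(g_\lambda)=O(t\sigma\log^{2d+4}s)$.

The indicator $\mathbf 1_\lambda$ of reaching $\lambda$ is a product of at most $2^{d+3}t$ literals. On each input, the sum $\sum_\lambda\mathbf 1_\lambda g_\lambda$ equals the value of $g_\lambda$ at the leaf reached. By Lemma 1(a), $C_a|_{\rho_i}$ is thus $(tD,2^{-4t})$-approximable, for an integer $D=(\log n)^{O(1)}$ independent of $a$ and $i$.

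**The contradiction.** Insert these approximations into (3). Taking $\mathcal O$-linear combinations preserves the bound $tD$, and at most $p2^t$ functions are being approximated. So $H$ is $(tD,p8^{-t})$-approximable. By averaging, some $g$ with $w(g)\le tD$ differs from $H$ on a fraction at most $p8^{-t}<4^{-t}$ of the inputs.

On the other hand, $\alpha(\mathrm{Maj}_k)\ge1/2$ by Lemma 5(c). For large $n$ we also have $m=n^{1-o(1)}\ge32t(D+1)^2$. This contradicts Lemma 6(b). ∎

The case $c=2$ covers all reductions of polynomial size and has the following consequences.

**Corollary 8.** *Let $p$ be prime.*

(a) *Neither $\mathrm{AC}^0[p]$ nor its non-uniform version has a complete problem under $\le_{\mathrm m}$ or $\le_{\mathrm{tt}}$.*

(b) *Some language in $\mathrm{AC}^0[p]$ has no circuits of constant depth and polynomial size with at most one $\mathrm{MOD}_p$ gate on each path.*

(c) *Every $A\in\mathrm{AC}^0[p]$ is the start of an infinite strictly ascending $\le_{\mathrm{tt}}$-chain within $\mathrm{AC}^0[p]$.*

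*Proof.* Theorem 3 gives, for each $A$, an $r$ with $L_r\not\le_{\mathrm{tt}}A$. This proves (a), and the case $A=\mathrm{MOD}_p$ proves (b). For (c), the language $\{0x:x\in A\}\cup\{1x:x\in L_r\}$ lies strictly above $A$, and we iterate. ∎

We return to the notation of [5]. Let $\mathrm{IMP}(B)$ be the implication problem for formulae over a finite set $B$ of connectives, and let $\mathrm{IMP}'(B)$ be its restriction to one premise. It is shown there that $\mathrm{IMP}(B)$ for $\mathrm N_2\subseteq[B]\subseteq\mathrm N$ (negation) and $\mathrm{IMP}'(B)$ for $\mathrm L_2\subseteq[B]\subseteq\mathrm L$ (linear connectives) are $\le_{\mathrm{cd}}$-complete for $\mathrm{AC}^0[2]$. By Corollary 8(a), Turing reductions are needed for these results.

**Corollary 9.** *None of these implication problems is hard for $\mathrm{AC}^0[2]$ under $\le_{\mathrm m}$ or $\le_{\mathrm{tt}}$.*

## 5. The Complexity of Circuits over Polynomials of Bounded Degree

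Now let $p=2$. A *circuit over degree $\sigma$* is a $\{\wedge,\vee,\neg\}$-circuit whose inputs are arbitrary $\mathbb F_2$-polynomials of degree at most $\sigma$. For a connective $h$, put
$$h^{\oplus m}(z_1,\dots,z_m)=h(z_1)\oplus\dots\oplus h(z_m).$$
For fixed $\sigma$ and $h$ we obtain a dichotomy.

**Theorem 10.** *Fix integers $\sigma,d\ge1$, a real $\delta>0$, and a Boolean function $h$.*

1. *If $h$ has degree at most $\sigma$ over $\mathbb F_2$, then $h^{\oplus m}$ has a circuit over degree $\sigma$ of size 1.*
2. *Otherwise, every depth-$d$ circuit over degree $\sigma$ that agrees with $h^{\oplus m}$ on a fraction at least $\frac12+\delta$ of the inputs has size $2^{\Omega(m^{1/(4d)})}$.*

The bound is exponential here, whereas in Theorem 3 it is quasipolynomial. There, a larger reduction can prepare queries of larger degree. Here, the degree of the queries does not depend on the size.

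*Proof.* In the first case, $h^{\oplus m}$ is itself an admissible input.

In the second case, $\alpha=\alpha(h)$ is a positive constant by Lemma 5(b). Let the circuit have size at most $s$, where $s\ge2$. By Lemma 4 and averaging, some $g$ with $w(g)\le D=O(\log^{2d}s)$ differs from it on a fraction at most $\delta/2$ of the inputs. Then $w(1-2g)\le D$, and $1-2g$ differs from $H=(-1)^{h^{\oplus m}}$ on a fraction at most $\frac12-\frac\delta2$ of the inputs. Lemma 6(a) gives $D+1\ge\delta\sqrt{\alpha m}/2$. Hence $\log s=\Omega(m^{1/(4d)})$. ∎

Taking $h$ to be the conjunction of $\sigma+1$ variables separates each degree from the next. The lowest case, $\sigma=1$, is the inner product question studied in [9, 15].

## 6. Conclusion

For prime $p$, the class $\mathrm{AC}^0[p]$ has complete problems under constant-depth Turing reductions, but none under $\mathrm{AC}^0$ many-one or truth-table reductions. Allowing $n^{1-\varepsilon}$ inner oracle gates does not change this. The question left open in [5] thus has a negative answer.

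Our proof does not cover reductions with two or more rounds of polynomially many queries each, and every $L_r$ reduces to $\mathrm{MOD}_p$ in two such rounds. It remains open whether $\mathrm{AC}^0[p]$ has a complete problem under reductions with some fixed number of rounds. The proof also does not apply to moduli with two distinct prime factors.

## References

[1] M. Agrawal, E. Allender, and S. Rudich. Reductions in circuit complexity: An isomorphism theorem and a gap theorem. *J. Comput. Syst. Sci.*, 57:127–143, 1998.

[2] E. Allender and U. Hertrampf. Depth reduction for circuits of unbounded fan-in. *Inform. and Comput.*, 112:217–238, 1994.

[3] J. Ax. Zeroes of polynomials over finite fields. *Amer. J. Math.*, 86:255–261, 1964.

[4] R. Beigel, N. Reingold, and D. Spielman. The perceptron strikes back. In *Proc. 6th Structure in Complexity Theory*, pages 286–291, 1991.

[5] O. Beyersdorff, A. Meier, M. Thomas, and H. Vollmer. The complexity of propositional implication. *Inform. Process. Lett.*, 109:1071–1077, 2009.

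[6] A. Bhrushundi, P. Harsha, and S. Srinivasan. On polynomial approximations over $\mathbb Z/2^k\mathbb Z$. In *Proc. 34th STACS*, 2017. arXiv:1701.06268.

[7] A. K. Chandra, L. Stockmeyer, and U. Vishkin. Constant depth reducibility. *SIAM J. Comput.*, 13:423–439, 1984.

[8] E. Chattopadhyay, P. Hatami, C. H. Lee, S. Lovett, A. Tal, and E. Viola. Exponential correlation bounds for polynomials. arXiv:2609.28839, 2026.

[9] M. Cheraghchi, E. Grigorescu, B. Juba, K. Wimmer, and N. Xie. $\mathrm{AC}^0\circ\mathrm{MOD}_2$ lower bounds for the Boolean inner product. *J. Comput. Syst. Sci.*, 97:45–59, 2018.

[10] A. Durand, C. Lautemann, and M. More. A simple proof of the polylog counting ability of first-order logic. *SIGACT News*, 38(4), 2007.

[11] P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 51:898–902, 1945.

[12] J. Håstad. On the correlation of parity and small-depth circuits. *SIAM J. Comput.*, 43:1699–1708, 2014.

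[13] A. A. Razborov. Lower bounds on the size of bounded depth circuits over a complete basis with logical addition. *Math. Notes*, 41:333–338, 1987.

[14] A. A. Razborov and A. Wigderson. $n^{\Omega(\log n)}$ lower bounds on the size of depth-3 threshold circuits with AND gates at the bottom. *Inform. Process. Lett.*, 45:303–307, 1993.

[15] R. A. Servedio and E. Viola. On a special case of rigidity. ECCC TR12-144, 2012.

[16] R. Smolensky. Algebraic methods in the theory of lower bounds for Boolean circuit complexity. In *Proc. 19th STOC*, pages 77–82, 1987.

[17] R. Smolensky. On representations by low-degree polynomials. In *Proc. 34th FOCS*, pages 130–138, 1993.

[18] J. Tarui. Probabilistic polynomials, $\mathrm{AC}^0$ functions and the polynomial-time hierarchy. *Theoret. Comput. Sci.*, 113:167–183, 1993.
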